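# On the Number of Koopman Eigenfunctions That Survive Quantization: Polynomial EDMD on Analytic Limit Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended Dynamic Mode Decomposition (EDMD) is usually refined by enlarging its dictionary. We ask how much of a large dictionary remains useful when the state is recorded by a $b$-bit dither quantizer. We work in the large data limit, with one equidistributed trajectory on a limit cycle in $\mathbb R^n$ and a dictionary of $N$ functions spanning the polynomials up to a given degree. For almost every cycle analytic in a strip of half-width $\rho$, and for $\log_2N\le b=o(N)$, the estimate is asymptotically an ideal low-pass filter. Over any fixed horizon it predicts the first
$$(1+o(1))\,(n!\,N)^{1/n}\,(2b\ln 2/\rho)^{1-1/n}$$
Koopman eigenfunctions, and it loses the others. In the plane this number is of order $\sqrt{Nb}$. On the same cycles, unquantized EDMD predicts $(1-o(1))N$ eigenfunctions. Matching it requires a word length of order $N$, and $\rho N/(2\ln2)+O(1)$ bits suffice.

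**Index Terms:** Koopman operator, EDMD, quantization, limit cycles.

## I. Introduction

EDMD [1] builds a linear model of a nonlinear system by regression on a dictionary of observables. With exact data, its large data limit converges strongly to the Koopman operator as the dictionary becomes complete [2]. Convergence rates are known in several settings [3], [4]. On a platform with limited bandwidth or memory, however, the dictionary is evaluated on quantized states, and its size has to be chosen together with the word length.

Measurement noise is known to bias such estimates [5]. Maity and Goswami [6], extending [7], showed that dither quantization with resolution $\epsilon$ adds a regularizer of size $O(\epsilon^2)$ to the large data EDMD problem. They recommend dictionaries with small gradients. Their analysis keeps the dictionary fixed. Since the gradients of polynomial dictionaries grow only polynomially with the size $N$, one might expect $O(\log N)$ bits to be enough.

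In this paper we let the dictionary grow and ask: *how many Koopman eigenfunctions can be predicted with $N$ polynomials and $b$ bits?* We consider data on an analytic limit cycle, which is the long-run regime of the Van der Pol example in [6]. For almost every such cycle, we find the answer with its sharp constant when $\log_2N\le b=o(N)$. We also show that full use of the dictionary takes a word length of order $N$. We know of no earlier result that gives this joint dependence on $N$ and $b$.

The closest mathematical work lies outside control. Coman and Poletsky [8] bound how small a polynomial can be on the graph of an entire function. Comte and Yomdin [9] obtain almost sure lower bounds on interpolation determinants of random power series. We use determinants of this kind, but need their exact leading exponent on a thin tube around a closed curve. The square root in our planar law has an algebraic counterpart in the vanishing orders studied by Dumnicki *et al.* [10]. Like them, we specialize a general curve to an algebraic one.

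Section II reviews the background, and Section III formulates the problem. Section IV states the results, Section V gives examples, and Section VI concludes. The longer proofs are in the Appendix.

*Notations:* Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\mathbb I=[-\frac12,\frac12]^n$, both with uniform probability measure. $\mathcal P_p$ is the space of complex polynomials of total degree at most $p\ge1$ in $n$ variables, and $\|v\|$ is the Euclidean norm of the coefficients of $v$. $\mathcal T_K$ is the space of trigonometric polynomials of degree at most $K$. Singular values are written $\sigma_1\ge\sigma_2\ge\cdots$. Positive constants $C,c$ may change between occurrences and never depend on $p$, $b$ or $k$. We use freely that $\|v\|$ agrees, up to factors $C^p$, with the supremum and $L^2$ norms of $v$ on any fixed cube or polydisc.

## II. Background

### A. Koopman Operator on a Limit Cycle

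Parametrize a periodic orbit in $\mathbb R^n$, $n\ge2$, by its phase, $\gamma:\mathbb T\to\mathbb R^n$. Uniform sampling gives
$$x_t=\gamma(\theta_0+t\omega).$$
The Koopman operator shifts the phase by $\omega$. Its eigenfunctions are $\phi_k(\theta)=e^{\mathrm ik\theta}$, with eigenvalues $e^{\mathrm ik\omega}$, $k\in\mathbb Z$.

### B. Dither Quantization

A $b$-bit uniform quantizer on a fixed range has resolution $\epsilon=(u_{\max}-u_{\min})2^{-b}$. With subtractive uniform dither and no saturation, the decoded state is
$$\tilde x_t=x_t+\epsilon u_t,$$
where the $u_t$ are independent, uniform on $\mathbb I$, and independent of the trajectory [11]. We take $\epsilon<1$, and $\epsilon=0$ stands for unquantized data.

### C. Dither Quantized EDMD

Given a dictionary $\varphi=(\varphi^1,\dots,\varphi^N)^\top$, the DQ-EDMD estimate of [6] minimizes
$$\frac1T\sum_{t=0}^{T-1}\|\varphi(\tilde x_{t+1})-A\varphi(\tilde x_t)\|^2\tag{1}$$
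over matrices $A$. We let $\varphi$ be any real basis of $\mathcal P_p$, such as monomials or Legendre polynomials. Thus $N=\binom{p+n}{n}$.

## III. Problem Statement

Let $\mathcal A_\rho$ be the space of bounded holomorphic $2\pi$-periodic maps from the strip $|\operatorname{Im}\theta|<\rho$ to $\mathbb C^n$ that are real on $\mathbb R$.

**Assumption 1.** The curve $\gamma$ belongs to $\mathcal A_\rho$ and is an embedding of $\mathbb T$, and $\omega/2\pi$ is irrational.

Regard functions of $\theta$ as elements of $\mathcal H=L^2(\mathbb T\times\mathbb I)$. Define $\mathcal E:\mathcal P_p\to\mathcal H$ and the contraction $\mathcal K:\mathcal H\to\mathcal H$ by
$$(\mathcal Ev)(\theta,u)=v(\gamma(\theta)+\epsilon u),\qquad \mathcal Kf=\sum_k e^{\mathrm ik\omega}\langle f,\phi_k\rangle\phi_k .$$
Let $P$ be the orthogonal projection onto $V=\mathcal E\mathcal P_p$.

Equidistribution and the strong law for bounded 1-dependent variables show that the averages of $v(\tilde x_t)\overline{w(\tilde x_t)}$ and $v(\tilde x_{t+1})\overline{w(\tilde x_t)}$ converge almost surely. Their limits are $\langle\mathcal Ev,\mathcal Ew\rangle$ and $\langle\mathcal K\mathcal Ev,\mathcal Ew\rangle$. The large data limit of DQ-EDMD is therefore the operator
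$$\tilde{\mathcal K}=P\mathcal K|_V .$$

We study two quantities that do not depend on the basis:
$$g_k=\|P\phi_k\|_2^2,\qquad R=\sum_i\sigma_i(\tilde{\mathcal K})^2 .$$
The *gain* $g_k\in[0,1]$ is the fraction of $\phi_k$ explained by regression on the lifted quantized state. The *score* $R$ is the VAMP-2 score of [12]. For a dictionary orthonormal in $\mathcal H$, the minimum of (1) converges to $N-R$.

**Proposition 1.** For all integers $k$ and $m,K\ge0$,
$$\|\tilde{\mathcal K}^mP\phi_k-e^{\mathrm ikm\omega}\phi_k\|_2\le(m+1)\sqrt{1-g_k},\qquad \|\tilde{\mathcal K}^mP\phi_k\|_2\le\sqrt{g_k},\tag{2}$$
$$\sum_{|k|\le K}\big(1-4\sqrt{1-g_k}\big)\le R\le\sum_kg_k\le N,\qquad \sigma_{2K+2}(\tilde{\mathcal K})^2\le\sum_{|k|>K}g_k.\tag{3}$$

*Proof.* We have $\|P\mathcal Kf-e^{\mathrm ik\omega}\phi_k\|_2\le\|f-\phi_k\|_2+\sqrt{1-g_k}$. Induction and contractivity give (2). The lower bound on $R$ follows from $R\ge\sum_k\|\tilde{\mathcal K}P\phi_k\|_2^2$ and (2) with $m=1$. The squared Hilbert–Schmidt norm of $\mathcal KP$ is $\sum_kg_k\le\operatorname{tr}P$, which gives the upper bound. Removing the terms $|k|\le K$ from $\mathcal K$ is a change of rank $2K+1$, which gives the last inequality. ∎

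Thus a gain near one means accurate prediction of $\phi_k$ over any fixed horizon, and a gain near zero means that the prediction is almost zero. Our problem is to determine $g_k$ and $R$ as $N$ and $b$ grow.

## IV. EDMD with Quantized Data and a Large Dictionary

We measure the word length by $\beta$, where
$$\tau=e^{-\rho},\qquad \epsilon=\tau^\beta,\qquad\text{so that}\quad \beta=\frac{b\ln2}{\rho}+O(1).$$

### A. A Bound for Every Cycle

**Theorem 1 (Universal bound).** Under Assumption 1, for all $p\ge1$ and $0<\epsilon<1$,
$$\sqrt{g_k}\le C^p\tau^{|k|-p\beta},\qquad R\le2p\beta+Cp .$$

*Proof.* For each $u$, the function $\mathcal Ev(\cdot,u)$ is bounded by $C^p\|v\|$ on the strip. Hence $|\langle\mathcal Ev,\phi_k\rangle|\le C^p\tau^{|k|}\|v\|$, and
$$\sqrt{g_k}\le C^p\tau^{|k|}\sup_{0\ne v\in\mathcal P_p}\frac{\|v\|}{\|\mathcal Ev\|_2}.\tag{4}$$
For some $\theta$, the polynomial $f=\mathcal Ev(\theta,\cdot)$ has $L^2(\mathbb I)$ norm at most $\|\mathcal Ev\|_2$. Since $v(x)=f((x-\gamma(\theta))/\epsilon)$, the supremum in (4) is at most $(C/\epsilon)^p$. The bound on $R$ follows from (3) and $g_k\le1$. ∎

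Already this shows that a score proportional to $N$ requires $b\ge cN^{1-1/n}$ on every analytic cycle. Typical cycles require more.

### B. Moderate Word Length Regime

Given $\gamma_*\in\mathcal A_\rho$ and $0<\delta\le1$, consider the random curve
$$\gamma(\theta)=\gamma_*(\theta)+\delta\sum_{m\ne0}m^{-2}\tau^{|m|}\xi_me^{\mathrm im\theta},\qquad \xi_{-m}=\overline{\xi_m}.\tag{5}$$
The real and imaginary parts of $\xi_1,\xi_2,\dots$ are independent and uniform on $[-1,1]^n$.

A statement holds for *almost every cycle* if, for all $\gamma_*$ and $\delta$, it holds almost surely on the event that $\gamma$ is an embedding. The exceptional cycles are then negligible in $\mathcal A_\rho$ in the sense of prevalence [13]. The exceptional sets below do not depend on $\omega$ or on the sequences considered.

Define the cutoff
$$\kappa=\tfrac12\,p\,(2\beta)^{1-1/n}.$$

**Theorem 2 (Cutoff law).** The following holds for almost every cycle satisfying Assumption 1. Let $p,b\to\infty$ with $b/N\to0$ and $\kappa\epsilon\to0$, and fix $\eta\in(0,1)$.

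1. *Pass band:* $\min_{|k|\le(1-\eta)\kappa}g_k\to1$.
2. *Stop band:* eventually $\sum_{|k|\ge(1+\eta)\kappa}g_k\le e^{-\rho\eta\kappa}$.
3. *Score:*
$$R\sim2\kappa\sim(n!\,N)^{1/n}\Big(\frac{2b\ln2}{\rho}\Big)^{1-1/n}.$$
4. *Spectrum:* for some $c>0$, eventually at most $2(1+\eta)\kappa$ eigenvalues of $\tilde{\mathcal K}$ have modulus above $e^{-c\kappa}$.

*Proof.* See Appendix D. ∎

The condition $\kappa\epsilon\to0$ says that the cutoff wavelength exceeds the quantizer step by a growing factor. It holds whenever $b\ge\log_2N$. The eigenfunctions just beyond the cutoff are thus lost although they hardly vary across a quantization cell.

**Remark 1.** The constant has a simple interpretation. Near the cycle, expand a polynomial in harmonics $k\in\mathbb Z$ and transverse powers $j\in\mathbb N_0^{n-1}$. On the quantized data, the term $(k,j)$ carries the factor $\tau^{|k|+\beta|j|}$. If the $N$ dictionary functions are spent on the $N$ largest factors, about $2\kappa$ of them have $j=0$. The others depend on the transverse dither.

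### C. Long Word Length Regime

**Theorem 3 (Saturation).** For almost every cycle satisfying Assumption 1, if $p\to\infty$ and $0\le\epsilon\le e^{-\rho N/2}$, then
$$\sum_{|k|\le N/2}(1-g_k)=o(N),\qquad R\sim N .$$

*Proof.* See Appendix E. ∎

The case $\epsilon=0$ concerns ordinary EDMD. On a typical cycle, polynomials of degree $p$ capture all but a vanishing fraction of the harmonics up to order $p^n/(2\,n!)$.

**Corollary 1.** For almost every cycle satisfying Assumption 1, as $p\to\infty$, we have $R=o(N)$ if $b=o(N)$. We have $R\sim N$ if
$$b\ge\frac{\rho N}{2\ln2}+\log_2(u_{\max}-u_{\min}).$$

*Proof.* For the first claim use Theorem 1 when $b<\log_2N$, and Theorem 2 otherwise. The second claim is Theorem 3. ∎

## V. Examples

### A. Circular Orbit

For $\gamma=(\cos\theta,\sin\theta)$, every $\mathcal Ev(\cdot,u)$ lies in $\mathcal T_p$. Hence $R\le2p+1$ at every word length. Theorems 2 and 3 therefore cannot hold for all cycles.

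### B. Van der Pol Oscillator

The Van der Pol cycle $\gamma_*$ lies in $\mathcal A_\rho$ for small $\rho$, so Theorem 1 gives $R\le Cb\sqrt N$.

Let $\vartheta(x)$ be the phase of the point of the cycle nearest to $x$. For small $\delta$, the curve (5) is the same oscillator seen through the analytic sensor distortion $x\mapsto x+(\gamma-\gamma_*)(\vartheta(x))$. For almost every such distortion, $R\sim2\sqrt{Nb\ln2/\rho}$ in the range of Theorem 2. We do not claim this formula for the undistorted cycle.

For comparison, take the dictionary $e^{\mathrm ik\vartheta(x)}$, $|k|\le K$, with $N=2K+1$. It has $1-g_k\le C(k\epsilon)^2$ for $|k|\le K$. Proposition 1 holds for any dictionary, so $R\sim N$ as soon as $b-\log_2N\to\infty$. Its gradients reach order $N$, while those of monomials scaled to the quantizer range are $O(\sqrt N)$. The dictionary with the smaller gradient bound thus needs exponentially more bits for full use. This is compatible with the error estimate in [6], which also contains an inverse Gram matrix.

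## VI. Conclusions

On almost every analytic limit cycle, the large data limit of polynomial DQ-EDMD has a sharp cutoff of order $N^{1/n}b^{1-1/n}$ for $\log_2N\le b=o(N)$. Full use of the dictionary takes a word length proportional to $N$.

We have not determined the score when $2\beta/N$ tends to a number in $(0,1)$, or the effect of finite $T$. Our lower bounds concern prediction and singular values. They do not count exact eigenvalues near the unit circle.

## Appendix

We use Horn's inequality $\prod_{i\le L}\sigma_i(AB)\le\prod_{i\le L}\sigma_i(A)\sigma_i(B)$ and three other classical results.

- **Remez inequality [14].** If $f$ is a real polynomial of degree at most $d$, and $S\subset[-1,1]^m$ has relative volume $\nu>0$, then $\sup_{[-1,1]^m}|f|\le(4m/\nu)^d\sup_S|f|$.
- **Hobby–Rice theorem [15].** Given $m$ real integrable functions on an interval, some $\pm1$-valued step function with at most $m$ jumps is orthogonal to all of them.
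- **Mahler measure [16].** The geometric mean $\mathsf M(v)$ of $|v|$ on the unit torus of $\mathbb C^n$ is multiplicative, and $2^{-np}\|v\|\le\mathsf M(v)\le\|v\|$ on $\mathcal P_p$.

Throughout, $\epsilon$ is small and $\zeta=e^{\mathrm i\theta}$.

### A. Coordinates on the Tube

Call $\lambda(k,j)=|k|+\beta|j|$ the *level* of $(k,j)\in\mathbb Z\times\mathbb N_0^{n-1}$. When $\epsilon=0$, keep only the indices with $j=0$. List the levels with multiplicity as $\lambda_1\le\lambda_2\le\cdots$, and let $L(E)$ count those at most $E$. Comparison with an integral gives
$$L(E)\sim\frac{2E^n}{n!\,\beta^{n-1}}\qquad(E/\beta\to\infty,\ \beta\ge1).\tag{6}$$

The normal bundle of $\gamma$ is orientable, hence trivial. By approximation, there is a real $n\times(n-1)$ matrix $B(\theta)$ of trigonometric polynomials with $[\gamma',B]$ invertible on $\mathbb T$. After $B$ is multiplied by a large constant, the inverse function theorem gives, for every $(\theta,u)$,
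$$\gamma(\theta)+\epsilon u=\gamma(\theta')+\epsilon B(\theta')y,\qquad|\theta'-\theta|\le C\epsilon,\quad y\in[-1,1]^{n-1}.$$

Define $\mathcal M:\mathcal P_p\to\ell^2$ by
$$v(\gamma(\theta)+B(\theta)y)=\sum_{k,j}(\mathcal Mv)_{kj}\,\tau^{|k|}e^{\mathrm ik\theta}y^j .$$
Only $|j|\le p$ occurs. Parseval's identity, with $|y_i|=1$ and $\operatorname{Im}\theta\to\pm\rho$, shows that $\sigma_1(\mathcal M)\le C^p$. Moreover,
$$\mathcal Ev(\theta,u)=\sum_{k,j}(\mathcal Mv)_{kj}\,\tau^{\lambda(k,j)}e^{\mathrm ik\theta'}y^j.\tag{7}$$

Let $\mathcal D=\operatorname{diag}(\tau^{\lambda(k,j)})$. Since $\gamma$ is an embedding, the density of $\gamma(\theta)+\epsilon u$ is at most $C\epsilon^{1-n}$. The Jacobian of $(\theta',y)\mapsto\gamma(\theta')+\epsilon B(\theta')y$ is at most $C\epsilon^{n-1}$. A change of variables gives $\|\mathcal Ev\|_2\le C^p\|\mathcal{DM}v\|$, which is also immediate for $\epsilon=0$. Therefore
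$$\sigma_i(\mathcal E)\le C^p\sigma_i(\mathcal{DM})\le C^p\tau^{\lambda_i}.\tag{8}$$

We call $(p,E)$ *full with loss $\ell$* if $L=L(E)\le N$ and
$$\prod_{i\le L}\sigma_i(\mathcal E)\ge\prod_{i\le L}\tau^{\lambda_i+\ell}.\tag{9}$$
This says that (8) is nearly sharp on average.

### B. Determinants on a Random Cycle

Let $\mathcal S[\gamma,\epsilon]$ send $v\in\mathcal P_p$ to the coefficients of $v(\gamma(\theta)+\epsilon u)$ in the functions $\zeta^ku^j$, $j\in\mathbb N_0^n$. We view it as a matrix with columns indexed by monomials. Norm equivalence in $u$ gives $\|\mathcal Sv\|\le C^p\|\mathcal Ev\|_2$.

The next lemma transfers information from one complex test curve to the random curve (5).

**Lemma 1.** Let $\gamma_z=\sum_{1\le|m|\le K}c_mz^{|m|}\zeta^m$ with fixed $c_m\in\mathbb C^n$. Take $L$ elements of $\mathcal P_p$ whose coefficients may depend on $z$ but stay bounded as $z\downarrow0$. Suppose their images under $\mathcal S[\gamma_z,z^\beta]$ have an $L\times L$ minor asymptotic to a nonzero multiple of $z^\Omega$. Then, for $0<\nu<1$, with probability at least $1-\nu$,
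$$\prod_{i\le L}\sigma_i(\mathcal E)\ge\tau^\Omega\Big(\frac{\nu}{CK^3}\Big)^{Lp}.$$
Here $C$ depends only on $n$ and $\delta$. If the minor uses only rows with $j=0$, one event serves for all $\epsilon\ge0$.

*Proof.* By the Cauchy–Binet formula, some minor of $\mathcal S[\gamma_z,z^\beta]$ on the same rows is not $o(z^\Omega)$. For general $(\gamma,\epsilon)$ this minor equals $\epsilon^JD[\gamma]$, where $J$ is the sum of $|j|$ over its rows. The entry in row $(k,j)$ and column $x^\alpha$ is zero or homogeneous of degree $|\alpha|-|j|$ in $\gamma$. So $D$ is homogeneous of some degree $d\le Lp$.

Restrict $D$ to the curves
$$\sum_{m=1}^K\big((a_m+\mathrm ia_m')\zeta^m+(a_m-\mathrm ia_m')\zeta^{-m}\big),\qquad a_m,a_m'\in\mathbb C^n.$$
It becomes a polynomial in $2nK$ variables with Gaussian integer coefficients. Give the entries of $a_m,a_m'$ the weight $m$. By the first paragraph, some monomial of weight at most $\Omega-\beta J$ occurs, and its coefficient has modulus at least one.

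Now condition on $\xi_m$ for $m>K$. Then $D[\gamma]$ is a polynomial of degree $d$ on $[-1,1]^{2nK}$. Its top-degree part is obtained by substituting $\delta m^{-2}\tau^m(\operatorname{Re}\xi_m,\operatorname{Im}\xi_m)$ for $(a_m,a_m')$, whatever $\gamma_*$ is. Hence one top-degree coefficient has modulus at least $\tau^{\Omega-\beta J}(\delta/K^2)^d$.

Expansion in products of Chebyshev polynomials bounds each top-degree coefficient by $2^d\sup|D|$. Apply the Remez inequality to the real part of a suitable unimodular multiple of $D$. With probability at least $1-\nu$,
$$\epsilon^J|D[\gamma]|\ge\tau^\Omega\Big(\frac{\delta\nu}{16nK^3}\Big)^d.$$
Finally, any $L\times L$ minor of $\mathcal S$ has modulus at most $\prod_{i\le L}\sigma_i(\mathcal S)\le C^{Lp}\prod_{i\le L}\sigma_i(\mathcal E)$. ∎

Let $Q$ be the largest even integer with $Q^n\le2\beta$, and put $\Delta=Q^{n-1}/2$. As $b\to\infty$,
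$$Q\Delta\le\beta\sim Q\Delta,\qquad p\Delta\le\kappa\sim p\Delta.\tag{10}$$

**Lemma 2.** Almost surely, the following holds for all large $b$. If $2nQ\le p\le Q\ln Q$ or $p=4^b$, and $E=(p-nQ)\Delta$, then $(p,E)$ is full with loss $CE(\ln Q)/Q$.

*Proof.* We use a Lissajous curve. Put $q_i=Q^{i-1}$ and $X_i=\zeta^{q_i}+\zeta^{-q_i}$ for $i<n$. Put $q_n=\Delta$ and $X_n=\zeta^\Delta-\zeta^{-\Delta}$. Let
$$\gamma_z=(z^{q_1}X_1,\dots,z^{q_n}X_n).$$
Let $G(x,c)$ be the polynomial with $G(s+c/s,c)=s^Q+(c/s)^Q$. It is homogeneous of degree $Q$ when $c$ has weight two. The following polynomials of degree $Q$ vanish on $\gamma_z$:
$$F_i=x_{i+1}-G(x_i,z^{2q_i})\quad(i\le n-2),\qquad F_{n-1}=x_n^2+2z^{2\Delta}-G(x_{n-1},z^{2q_{n-1}}).$$

Substitute $x=\gamma_z+z^\beta u$ and let $z\downarrow0$. Since $q_i<\beta$, the leading term of $x_i$ is $z^{q_i}X_i$, and $G(x_i,z^{2q_i})$ differs from its value on $\gamma_z$ by $O(z^{\beta+(Q-1)q_i})$. Also $(Q-1)q_{n-1}>\Delta$. The leading terms of $F_i$, $i\le n-2$, and of $F_{n-1}$ are therefore
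$$z^\beta u_{i+1}\qquad\text{and}\qquad2z^{\beta+\Delta}X_nu_n.$$

Each integer $w\ge\Delta$ has exactly two representations $w=\sum_ia_iq_i$ with $0\le a_i<Q$ for $i<n$ and $a_n\ge0$. Their values of $a_n$ are consecutive. Let $a(k)$ be the representation of $|k|+\Delta$ in which $a_n$ is even if $k\ge0$ and odd if $k<0$. For $\lambda(k,j)\le E$ set
$$v_{kj}=x^{a(k)}F_1^{j_1}\cdots F_{n-1}^{j_{n-1}}.$$
By (10), its degree is at most $nQ+|k|/\Delta+Q|j|\le nQ+E/\Delta=p$. Its leading term is
$$z^{\lambda(k,j)+\Delta(1+j_{n-1})}\;X^{a(k)}(2X_n)^{j_{n-1}}u_2^{j_1}\cdots u_n^{j_{n-1}}.$$

The functions multiplying these powers of $z$ are linearly independent. Indeed, the monomial in $u$ determines $j$, and the extreme terms of $X^{a(k)}$ are $\zeta^{|k|+\Delta}$ and $(-1)^{a_n}\zeta^{-|k|-\Delta}$.

Since $E\ge\beta$, we have $\Delta(1+j_{n-1})\le2\Delta E/\beta\le2E/Q$. So Lemma 1 applies with $K=\Delta$ and
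$$\Omega\le\sum_{i\le L(E)}(\lambda_i+2E/Q).$$
Take $\nu=b^{-3}$. The loss is at most $2E/Q+Cp\ln Q$, and $p\le2E/\Delta\le4E/Q$. For large $b$ there are at most $b$ values of $p$, so the Borel–Cantelli lemma finishes the proof. ∎

**Lemma 3.** Almost surely, for all large $p$ and all $0\le\epsilon\le\tau^{N/2}$, the pair $(p,E)$ with $E=\lfloor N/2\rfloor-p-2$ is full with loss $Cp\ln p$.

*Proof.* We differentiate with respect to the parameters of a general curve, a device familiar from [17]. Put $K=E+p$ and
$$\gamma^\pm(s)=\sum_{m=1}^Kc_m^\pm s^m,$$
where the entries $c^\pm_{m,i}$ are algebraically independent complex numbers. We work over the field they generate over $\mathbb Q$, on which the derivations $\partial/\partial c^\pm_{m,i}$ are defined.

Fix $p\le k\le K$. Since $2k+2<N$, some nonzero $v\in\mathcal P_p$ over this field has $v(\gamma^\pm(s))=O(s^{k+1})$ for both signs. Let $o_r$ be the least order of vanishing at $s=0$ among the $r$-th partial derivatives of $v$ along $\gamma^+$. Take the least $r$ with $o_r+r\le k$. It exists because $o_{\deg v}=0$, and it is positive because $o_0>k$.

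Let $\partial_{i_1}\cdots\partial_{i_r}v$ attain $o_r$. Put $m_1=k-o_r-r+1$ and $m_2=\dots=m_r=1$. Define $v_k$ by applying $\prod_l\partial/\partial c^+_{m_l,i_l}$ to the coefficients of $v$. By the chain rule,
$$v_k(\gamma^+(s)+u)=\prod_{l=1}^r\Big(\frac{\partial}{\partial c^+_{m_l,i_l}}-s^{m_l}\frac{\partial}{\partial u_{i_l}}\Big)\big[v(\gamma^+(s)+u)\big].$$
Set $u=0$. A term with $r'<r$ derivatives in $u$ has order at least $o_{r'}+r'>k$. The remaining term has order $o_r+\sum_lm_l=k$. Thus $v_k$ has order exactly $k$ along $\gamma^+$. It still has order above $k$ along $\gamma^-$, which does not involve $c^+$. Exchanging the signs gives $v_{-k}$.

Let $\gamma_z=\gamma^+(z\zeta)+\gamma^-(z/\zeta)$. For any polynomial $f$ and $k\ge1$, with brackets denoting coefficients,
$$[\zeta^{\pm k}]f(\gamma_z)=z^k\big([s^k]f(\gamma^\pm(s))+O(z^2)\big).$$
Use the polynomials $v_k$ and the rows $(k,0)$ for $k=p,\dots,K$ and $k=-p-1,\dots,-K$, ordered by $|k|$. After row $k$ is divided by $z^{|k|}$, the matrix tends to an invertible triangular matrix.

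Since $E<\beta$, there are $2E+1=L(E)$ rows, and $\Omega=\sum_{i\le L(E)}(\lambda_i+p)$. Apply Lemma 1 with $\nu=p^{-2}$, and then the Borel–Cantelli lemma. ∎

The rest of the argument is deterministic. Fix an embedding $\gamma$ for which the conclusions of Lemmas 2 and 3 hold.

### C. From Determinants to Approximation

**Lemma 4.** There is a constant $C_0$ with the following property. Let $(p,E)$ be full with loss $\ell$, and let $C_0p\le h\le E/4$. Then $\mathcal T_{E-4h}$ has a subspace $W$ of codimension at most $L(E)(\ell+Cp)/h$ such that, for every $w\in W$, some $v\in\mathcal P_p$ satisfies
$$\|\mathcal Ev-w\|_\infty\le(\tau^h+CE\epsilon)\|w\|_\infty .$$

*Proof.* Put $L=L(E)$ and $L'=L(E-h)$. Let $\mathcal M'$ consist of the $L'$ rows of $\mathcal M$ of level at most $E-h$. Let $r$ be the number of its $L'$ singular values that are below $\tau^h$.

Factor $\mathcal D=\mathcal D_1\mathcal D_2$, where the diagonal operator $\mathcal D_2$ equals $1$ on these rows and $\tau^h$ elsewhere. The $L$ largest entries of $\mathcal D_1$ are those of level at most $E$. Their product is $\tau^{-h(L-L')}\prod_{i\le L}\tau^{\lambda_i}$.

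The operator $\mathcal D_2\mathcal M$ has norm at most $C^p$ and lies within $C^p\tau^h$ of an operator of rank $L'-r$. So its first $L$ singular values have product at most $C^{Lp}\tau^{h(L-L'+r)}$. By (8) and Horn's inequality,
$$\prod_{i\le L}\sigma_i(\mathcal E)\le C^{Lp}\tau^{hr}\prod_{i\le L}\tau^{\lambda_i}.$$
Comparison with (9) gives $r\le L(\ell+Cp)/h$.

For $w\in\mathcal T_{E-4h}$, let $\mathbf w\in\mathbb C^{L'}$ have entries $\tau^{-|k|}\hat w(k)$ at $(k,0)$ and zero elsewhere. Let $W$ consist of those $w$ for which $\mathbf w$ is orthogonal to the last $r$ left singular vectors of $\mathcal M'$. For $w\in W$ we can solve $\mathcal M'v=\mathbf w$ with
$$\|v\|\le\tau^{-h}\|\mathbf w\|\le\tau^{3h-E}\|w\|_2.$$

In (7), the terms of level at most $E-h$ sum to $w(\theta')$. By the Cauchy–Schwarz inequality, the others contribute at most
$$C^p\tau^{E-h}\|v\|\le C^p\tau^{2h}\|w\|_2\le\tau^h\|w\|_\infty,$$
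provided $C_0$ is large. Bernstein's inequality gives $|w(\theta')-w(\theta)|\le CE\epsilon\|w\|_\infty$. ∎

### D. Proof of Theorem 2

The hypotheses imply $p/Q\to\infty$, $p=o(\kappa)$, $\beta=o(\kappa)$, and eventually $p\le2^b$.

*1) Pass band.* We apply Lemma 4 at a smaller degree and then take powers. Put
$$p_0=\big\lfloor\min\{Q\ln Q,\sqrt{pQ}\}\big\rfloor,\qquad E_0=(p_0-nQ)\Delta.$$
Then $Q=o(p_0)$, $p_0=o(p)$, $\beta=o(E_0)$ and $E_0\le\min\{\beta\ln Q,\kappa\}$. Use Lemma 2, and Lemma 4 with $h=\beta$. By (6), the resulting subspace $W\subset\mathcal T_{E_0-4\beta}$ has codimension
$$r\le C\beta(\ln Q)^{n+2}/Q=o(\beta).$$

Put $q=\lfloor E_0-5\beta\rfloor\sim p_0\Delta$. By conjugation it suffices to treat $0\le k\le(1-\eta)\kappa$, and all estimates below are uniform in $k$. Write
$$k=2mq+l_1+l_2,\qquad m\ge0,\quad0\le l_1,l_2\le q,$$
and put $l_0=q$.

For a real function $\chi$ on $\mathbb T$, let $w$ be its Fejér mean of degree $\lfloor\beta\rfloor$. The conditions $w\phi_{l_i}\in W$, $i=0,1,2$, require $\chi$ to be orthogonal to at most $6r$ real functions. The Hobby–Rice theorem provides a solution $\chi$ with values $\pm1$ and at most $6r+1$ jumps on $\mathbb T$. In particular $|w|\le1$.

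Translation by $s$ moves $\chi$ by at most $C(r+1)|s|$ in $L^1$. The Fejér kernel has mass at most $C/(\beta s)$ outside $[-s,s]$. Splitting at $s=((r+1)\beta)^{-1/2}$ gives
$$\|w-\chi\|_1\le C\sqrt{(r+1)/\beta}\to0 .$$
Hence $w^2\to1$ in measure.

By Lemma 4 and a slight rescaling, there are $v_0,v_1,v_2\in\mathcal P_{p_0}$ with
$$|\mathcal Ev_i|\le1,\qquad\|\mathcal Ev_i-w\phi_{l_i}\|_\infty\le CE_0\epsilon\to0.$$
To keep a high power of $v_0$ from losing amplitude, we use the truncated binomial series known from filter design [18]. Define, for real $x$,
$$v=v_1v_2\,v_0^{2m}\sum_{0\le i\le\eta m/2}\binom{m+i-1}{i}(1-|v_0|^2)^i,$$
with $v=v_1v_2$ if $m=0$. By (10), eventually
$$\deg v\le2p_0+(1+\eta/2)\,p_0k/q\le\big((1+\eta/2)(1-\eta)+o(1)\big)p\le p.$$

At points $\gamma(\theta)+\epsilon u$ where $s=|v_0|^2>0$, we have
$$v=v_1v_2\,(v_0/|v_0|)^{2m}\,\Pr(Z\le\eta m/2),$$
where $Z$ is negative binomial with mean $m(1-s)/s$. Therefore $|\mathcal Ev|\le1$. By Markov's inequality the last factor is at least $1-2(1-s)/(\eta s)$, so it tends to one in measure.

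Where $|w|\ge1/2$, the even power removes the sign of $w$, and
$$(v_0/|v_0|)^{2m}=\phi_{2mq}+O(mE_0\epsilon),\qquad mE_0\epsilon\le C\kappa\epsilon\to0.$$
Finally, $\mathcal E(v_1v_2)=w^2\phi_{l_1+l_2}+o(1)$. Thus $\mathcal Ev-\phi_k$ is bounded and tends to zero in measure. It follows that $1-g_k\le\|\mathcal Ev-\phi_k\|_2^2\to0$.

*2) Stop band.* We claim that for each $a\in(0,1)$, all large $b$ and all $p\le2^b$,
$$\|\mathcal Ev\|_\infty\ge\tau^{(1+a)p\Delta}\,\mathsf M(v)\qquad(v\in\mathcal P_p).\tag{11}$$

Suppose $v$ violates (11), and normalize it so that $\mathsf M(v)=1$. Put $p_1=4^b$, $N_1=\dim\mathcal P_{p_1}$ and $E_1=(p_1-nQ)\Delta$. By (6) and (10), $L=L(E_1)\sim N_1$.

Let $m=\lfloor(1-a/4)p_1/p\rfloor$. For large $b$ we have $(1+a)mp\ge(1+a/2)p_1$. If $\deg f\le ap_1/4$, then $v^mf\in\mathcal P_{p_1}$ and $\mathsf M(f)=\mathsf M(v^mf)$. Hence
$$\|\mathcal E(v^mf)\|_2\le C^{p_1}\tau^{(1+a/2)E_1}\mathsf M(f)\le C^{p_1}\tau^{(1+a/2)E_1}\|v^mf\| .$$
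The products $v^mf$ form a subspace of dimension at least $c_aN_1$, with $c_a>0$.

Consider $\mathcal E$ on $\mathcal P_{p_1}$. By the min–max principle and $L\sim N_1$, at least $c_aL/2$ indices $i\le L$ satisfy
$$\sigma_i(\mathcal E)\le C^{p_1}\tau^{\lambda_i+aE_1/2}.$$
Use (8) for the other indices and compare with Lemma 2. This gives
$$c_aaE_1/4\le CE_1(\ln Q)/Q+Cp_1=o(E_1),$$
which is false for large $b$. So (11) holds.

Next, for $|\theta-\theta_1|\le c\epsilon$, the cube $\gamma(\theta_1)+\epsilon\mathbb I$ lies in $\gamma(\theta)+2\epsilon\mathbb I$. Norm equivalence in $u$ and integration over these $\theta$ give
$$\|\mathcal Ev\|_\infty\le C^p\epsilon^{-1/2}\|\mathcal Ev\|_2.$$
Combine this with (4), and with (11) for $a=\eta/4$. Since $p$ and $\beta$ are $o(\kappa)$, eventually
$$\sqrt{g_k}\le\tau^{|k|-(1+\eta/3)\kappa}\qquad\text{for all }k.$$
The sum of $g_k$ over $|k|\ge(1+\eta)\kappa$ is at most $C\tau^{4\eta\kappa/3}\le\tau^{\eta\kappa}$.

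*3) Score.* This follows from the first two parts and (3), since $\eta$ is arbitrary and $N\sim p^n/n!$.

*4) Spectrum.* Apply the stop band with $\eta/2$, together with (3). It gives $\sigma_i(\tilde{\mathcal K})\le\tau^{\eta\kappa/4}$ for $i\ge(2+\eta)\kappa+2$. All singular values are at most one.

Let $I=\lfloor2(1+\eta)\kappa\rfloor$. By Weyl's inequality, the product of the $I$ largest eigenvalue moduli is at most $\prod_{i\le I}\sigma_i(\tilde{\mathcal K})\le e^{-c\kappa^2}$. The $I$-th largest modulus is therefore at most $e^{-c\kappa}$. ∎

### E. Proof of Theorem 3

Use Lemma 3, and Lemma 4 with $h=\sqrt{Np\ln p}$. Since $n\ge2$, we have $p=o(h)$ and $h=o(N)$. The subspace $W\subset\mathcal T_{N/2}$ has dimension $N-O(h)$.

For $w\in W$ we have $\|w\|_\infty\le\sqrt N\|w\|_2$. Its distance to $V$ is therefore at most
$$(\tau^h+CN\epsilon)\sqrt N\,\|w\|_2=o(1)\|w\|_2.$$
Complete an orthonormal basis of $W$ to one of $\mathcal T_{N/2}$, and compute the trace of the compression of $P$ in this basis. We obtain
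$$\sum_{|k|\le N/2}g_k\ge(1-o(1))\dim W=(1-o(1))N,$$
which is the first claim. The Cauchy–Schwarz inequality then gives $\sum_{|k|\le N/2}\sqrt{1-g_k}=o(N)$, and (3) yields $R\sim N$. ∎
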